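# Tight Bounds for Growing an ε-Approximate Bipartite Geometric Matching One Edge at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A,B$ be sets of $n$ points whose optimal perfect matching has cost $W$. The near-linear time algorithm of Sharathkumar and Agarwal passes through matchings $M_1,\dots,M_n$ with $|M_k|=k$, and it pays for every edge it inserts or deletes. They bound the number of these changes by $O((n/\varepsilon)\log n)$. We determine how many changes any such sequence needs, in the worst case, to stay near-optimal throughout.

If every $M_k$ must be within $\varepsilon W$ of the cheapest $k$-edge matching, for $n^{-2}\le\varepsilon\le1$, the answer is $\Theta(n\min\{1/\varepsilon,\sqrt{\Lambda/\varepsilon}\})$, where $\Lambda=\log(2\varepsilon n^2)$. If every $M_k$ must be within a factor $1+\varepsilon$ and the costs are metric, it is $\Theta(n\min\{n,\gamma/\varepsilon,\sqrt{\gamma\log n/\varepsilon}\})$, where $\gamma=\log(2/\varepsilon)$. Both lower bounds hold for integer points on a line, even for randomized algorithms with unlimited computation.

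We also show that the Sharathkumar–Agarwal algorithm meets the first requirement in expectation and makes only $O(n\Lambda+n\sqrt{\Lambda/\varepsilon})$ changes. This is optimal for $n^{-2}\le\varepsilon\le1/\log n$.

## 1 Introduction

Let $|A|=|B|=n\ge2$, and let $d(a,b)\ge0$ be the cost of the edge $(a,b)\in A\times B$. A *$k$-matching* is a set $M$ of $k$ vertex-disjoint edges, and $w(M)$ is its total cost. Let $f(k)$ be the least cost of a $k$-matching, and let $W=f(n)$.

A *growth sequence* consists of matchings $M_0,M_1,\dots,M_n$ with $|M_k|=k$. Its *length* is $\sum_k|M_k\oplus M_{k-1}|$, which always lies between $n$ and $n^2$. For an algorithm that augments along one path at a time, this is the total length of the augmenting paths. For $0<\varepsilon\le1$, a growth sequence has

- *additive error* $\varepsilon$ if $w(M_k)\le f(k)+\varepsilon W$ for all $k$;
- *relative error* $\varepsilon$ if $w(M_k)\le(1+\varepsilon)f(k)$ for all $k$.

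For a random sequence we replace $w(M_k)$ by its expectation. In this paper we ask how short a growth sequence with a given error can be. Logarithms are to base 2.

**Previous work.** Gabow and Tarjan [5] keep augmenting paths short by adding a penalty to each non-matching edge. Sharathkumar and Agarwal [13, 9] use a penalty of $\Theta(\varepsilon W/n)$ and prove that the paths have total length $O((n/\varepsilon)\log n)$. Their data structure spends $\mathrm{poly}(\log n,1/\varepsilon)$ time per path edge, which gives a near-linear time approximation scheme for points in fixed dimension. Agarwal *et al.* [1] obtain a deterministic near-linear time scheme. Oh *et al.* [7] extend the framework of [9] to matching with penalties, using the same argument to bound the path lengths. We know of no published improvement of the $O((n/\varepsilon)\log n)$ bound, and of no published lower bound for it in terms of $\varepsilon$.

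Phatak *et al.* [8] approximate the whole function $f$ additively from the intermediate solutions of a primal-dual algorithm. Angrick *et al.* [2] compute all optimal $k$-matchings on a line in near-linear time, using an implicit representation.

Edge changes are also studied when the points of one side arrive online. For unweighted graphs, $O(\log^2n)$ changes per arrival suffice [3]. On a line, Megow and Nölke [6] keep a constant approximation with $O(\log n)$ amortized changes. Das *et al.* [4] keep a $(1+\varepsilon)$-approximation with $O(\varepsilon^{-4}\log n)$ amortized changes, and they show that exact optimality requires $\Omega(n)$. In that model an adversary dictates which points must be matched. In ours the algorithm knows the input and chooses the points itself.

**Our Results.** Put $\Lambda=\log(2\varepsilon n^2)$ and $\gamma=\log(2/\varepsilon)$, and define

$$L_{\rm add}=n\cdot\min\Big\{\frac1\varepsilon,\sqrt{\frac\Lambda\varepsilon}\Big\},\qquad L_{\rm rel}=n\cdot\min\Big\{n,\frac\gamma\varepsilon,\sqrt{\frac{\gamma\log n}\varepsilon}\Big\}.$$

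For $n^{-2}\le\varepsilon\le1$, the shortest growth sequence with additive error $\varepsilon$ has worst-case length $\Theta(L_{\rm add})$. This holds for arbitrary costs, and points on a line already attain it. For relative error and metric costs, the worst-case length is $\Theta(L_{\rm rel})$ for all $0<\varepsilon\le1$, regardless of the spread of the points. Without the triangle inequality it is $n^2$, even for $\varepsilon=1$.

These bounds show how far the length bound of [13] can be improved. For $1/n\le\varepsilon\le1/\log n$, its factor $\varepsilon^{-1}\log n$ can be replaced by $\sqrt{\varepsilon^{-1}\log n}$ without changing the algorithm. No other penalty, choice of paths or data structure can do better while keeping the partial matchings equally accurate. The proofs have three parts.

- We place tangent intervals on a line in the pattern of a parenthesized forest. At each of many prescribed sizes, every near-optimal matching must pair most leaves in a prescribed way, and this pairing reverses from one size to the next (Sections 2, 3).
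- The analysis in [13] compares $M_k$ with an optimal perfect matching. We compare it with an optimal matching that is only slightly larger, using relaxed dual variables as in [5] (Section 4).
- For relative error, we interpolate between a few optimal matchings and freeze cheap edges. Freezing is an idea of [6, 4]. The square root reflects the classical fact that $O(1/\sqrt\varepsilon)$ chords approximate a convex curve within $\varepsilon$; see [11] (Section 5).

Our lower bounds count explicit edge changes. They do not bound the time needed to compute a single perfect matching. One gap also remains. For $\varepsilon>1/\log n$, we show that the penalized algorithm can need $\Omega(n\log n)$ changes when it uses exact distances. With the quad-tree distance of [13], we only place its worst-case expected length between $\Omega(n/\varepsilon)$ and $O(n\log n)$ in that range.

We use two standard consequences of the Hungarian method [12, Ch. 17]. The increments $\lambda_k=f(k)-f(k-1)$ are non-negative and non-decreasing. There are optimal $k$-matchings $O_k$ whose vertex sets $V_0\subset V_1\subset\dots\subset V_n$ are nested.

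## 2 Tangent Intervals

A *chain* is a sequence of points $p_1<\dots<p_{2n}$ on the line, alternately in $A$ and $B$, with positive *radii* $r(p_i)$ such that
$$p_{i+1}-p_i=r(p_i)+r(p_{i+1}).$$
An edge *jumps over* the points strictly between its endpoints. Its cost is the sum of the radii of its endpoints plus twice the radii of the points it jumps over.

For a matching $M$, let $V(M)$ be the set of matched points and $J(M)$ the set of points that some edge jumps over. Write $r(S)$ for the sum of the radii in $S$. Then

$$w(M)\ge r(V(M))+2r(J(M)),\quad\text{with equality if }J(M)=\emptyset.\tag{1}$$

Fix positive integers $\ell_1,\dots,\ell_D,m$, each dividing the next, and radii $0<r_0<r_1<\dots<r_D$. Take an ordered forest with $m$ leaves, all at depth $D$, in which every node of height $h\ge1$ has $\ell_h$ leaves below it. Assume it has at most $n$ nodes. After the last tree, add isolated *dummy* nodes of height 0 to make exactly $n$ nodes. Dummies do not count as leaves.

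Write each node as a pair of parentheses enclosing its descendants. The $2n$ parentheses, in order, are the points of our chain. Both points of a node of height $h$ get radius $r_h$. The $2m$ points of the leaves are the *leaf points*.

Let $k_h$ be the number of nodes of height at most $h$, and let $S_h$ be the set of their points. Thus $k_0<\dots<k_D=n$. For $h<D$, the set $S_h$ consists of the dummy points and the interiors of the nodes of height $h+1$. Each interior is a run of consecutive points of even size. Let $N_h$ pair off each interior from left to right, and pair the two points of each dummy.

```
word     (  (  (  )  (  )  )  (  (  )  (  )  )  )
height   2  1  0  0  0  0  1  1  0  0  0  0  1  2
N_0            o--o  o--o        o--o  o--o
N_1         o--o  o--o  o--o  o--o  o--o  o--o
```

Figure 1. The chain for $D=2$, $\ell_1=2$, $\ell_2=m=4$.

**Lemma 1** *For $0\le h\le D$, $f(k_h)=r(S_h)$. For $0\le h\le D-2$, every leaf point has different partners in $N_h$ and $N_{h+1}$.*

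**Proof:** The set $S_h$ carries the $2k_h$ smallest radii, and it can be perfectly matched without jumps. The first claim follows from (1).

The opening point of a node of height $h+1$ is preceded by $D-h-1$ unclosed parentheses and an even number of others. Hence every non-dummy edge $(p_i,p_{i+1})$ of $N_h$ has $i\equiv D-h+1\pmod2$. This parity is different for $N_{h+1}$. □

A leaf point is *misplaced* in a $k_h$-matching $M$ if $M$ does not match it to its partner in $N_h$. The next lemma shows that misplaced points are expensive, even if $M$ uses long edges or a different set of points.

**Lemma 2** *Let $0\le h<D$, let $\delta=r_{h+1}-r_h$, and let $M$ be a $k_h$-matching of cost $f(k_h)+X$. At most $X/r_0+4\ell_{h+1}X/\delta$ leaf points are misplaced in $M$.*

**Proof:** Let $J=J(M)$ and $q=|S_h\setminus V(M)|=|V(M)\setminus S_h|$. Every radius outside $S_h$ exceeds every radius in $S_h$ by at least $\delta$. So (1) gives
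$$X\ge q\delta+2r(J).$$

Call a node of height $h+1$ *spoiled* if its opening point is matched, or its opening point is in $J$, or some point of its interior is unmatched. The number of spoiled nodes is at most $q+r(J)/r_{h+1}+q\le2X/\delta$. Together they contain at most $4\ell_{h+1}X/\delta$ leaf points.

Now let $(x,x')\in N_h$, with $x<x'$, lie inside an unspoiled node. We claim that $(x,x')\in M$ unless $x$ or $x'$ is in $J$. Suppose neither is in $J$, and let $I$ be the set of interior points of the node to the left of $x$. Then $|I|$ is even, and all points of $I\cup\{x\}$ are matched. None of them is matched to the opening point or to a point on its left. No point of $I$ is matched to the right of $x$, because $x\notin J$. By parity, $I$ is matched within itself, so $x$ is matched to its right. Since $x'\notin J$, the partner of $x$ is $x'$.

The unspoiled nodes therefore contain at most $2|J|\le2r(J)/r_0\le X/r_0$ misplaced points. □

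## 3 Lower Bounds

We want the forest to be as tall as possible, since each height forces one reversal of the leaves. Lemma 2 asks for radius increments proportional to $\ell_h$, and large radii increase the permitted error. Doubling the increments once every $T$ heights balances these two effects.

For positive integers $T,U,G$, let $D=TUG$ and $r_0=2^G$. For $1\le h\le D$, set

$$\eta_h=2^{\lceil h/(TU)\rceil},\qquad \ell_h=D\,2^{\lceil h/T\rceil}/\eta_h,\qquad r_h=r_{h-1}+\ell_h\eta_h.$$

With $j=\lceil h/T\rceil$ we have $\ell_h=D\,2^{j-\lceil j/U\rceil}$. So each $\ell_h$ is a multiple of $D$ and divides the next, and $\ell_D=D\,2^{(U-1)G}$.

**Lemma 3** *Suppose that*
$$D\,2^{(U-1)G}\le n/2\qquad\text{and}\qquad\varepsilon\,(2^G+4T^2U)\le1/80.\tag{2}$$
*Then there is a chain on which every random growth sequence with relative error $\varepsilon$ has expected length at least $nD/8$. If $G=1$, the same holds for additive error $\varepsilon$.*

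**Proof:** Let $m$ be the largest multiple of $\ell_D$ that is at most $n/2$, so $m\ge n/4$. The forest has $m+\sum_hm/\ell_h\le2m\le n$ nodes, as required.

The increments $\ell_h\eta_h$ double every $T$ heights, so $r_h-r_0\le2T\ell_h\eta_h$. Likewise $\sum_{i\le h}\eta_i\le2TU\eta_h$. For $1\le h\le D$, Lemma 1 gives

$$f(k_h)\le2nr_0+\sum_{i=1}^h\frac{2m}{\ell_i}(r_i-r_0)\le2n\,2^G+8mT^2U\eta_h\le n\eta_h(2^G+4T^2U),\tag{3}$$

where we used $\eta_h\ge2$ and $m\le n/2$. By (2), $\varepsilon f(k_h)\le m\eta_h/20$.

For $0\le h<D$, let $X_h=w(M_{k_h})-f(k_h)$. Under relative error,
$$\mathbb E[X_h]\le\varepsilon f(k_{h+1})\le m\eta_{h+1}/20.$$
If $G=1$, all $\eta_h$ are equal. Then additive error gives the same bound, because $\mathbb E[X_h]\le\varepsilon f(k_D)\le m\eta_D/20$.

Since $r_0\ge\eta_{h+1}$, Lemma 2 shows that at most $5X_h/\eta_{h+1}$ leaf points are misplaced in $M_{k_h}$. The expected number is thus at most $m/4$.

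Let $h\le D-2$. By Lemma 1, a leaf point that is misplaced in neither $M_{k_h}$ nor $M_{k_{h+1}}$ meets two edges of their symmetric difference. Each edge has two endpoints, so
$$\mathbb E\,|M_{k_h}\oplus M_{k_{h+1}}|\ge2m-m/4-m/4\ge3n/8.$$
Summing over $h$, the expected length is at least $3n(D-1)/8$. It is also at least $n$, and hence at least $nD/8$. □

It remains to choose the parameters. Put $K=1/(640\varepsilon)$. The second condition in (2) holds whenever $2^G\le4K$ and $T^2U\le K$. We may assume that $K\ge2$ and that $n$ exceeds a large constant, since otherwise the bounds to be proved are $O(n)$.

**Additive error.** Let $\varepsilon\ge n^{-2}$, so that $\Lambda\ge1$. Take
$$G=1,\qquad U=\min\{\lfloor K\rfloor,\lceil\Lambda/4\rceil\},\qquad T=\lfloor\sqrt{K/U}\rfloor.$$
The first condition in (2) holds because
$$TU2^U\le\sqrt K\,4^U\le4\sqrt K\,2^{\Lambda/2}=4n/\sqrt{320}<n.$$
Moreover $D\ge\sqrt{KU}/2=\Omega(L_{\rm add}/n)$.

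**Relative error.** Take $G=\lceil\frac18\log\min\{K,n\}\rceil$, so that $2^G\le4K$.

If $K<n$, then $G=\Theta(\gamma)$. Take
$$U=\min\{\lfloor K\rfloor,\lceil(\log n)/(8G)\rceil\},\qquad T=\lfloor\sqrt{K/U}\rfloor.$$
Then $2^{(U-1)G}\le n^{1/8}$ and $D\le\sqrt K\,UG=O(\sqrt n\log n)$, so (2) holds. Also
$$D\ge G\sqrt{KU}/2=\Omega\big(\min\{GK,\sqrt{GK\log n}\}\big)=\Omega(L_{\rm rel}/n).$$

If $K\ge n$, take $U=1$ and $T=\min\{\lfloor\sqrt K\rfloor,\lfloor n/(2G)\rfloor\}$. Again (2) holds, and $D=\Omega(\min\{n,\varepsilon^{-1/2}\log n\})$. This is $\Omega(L_{\rm rel}/n)$: either $\varepsilon\ge n^{-2}$ and $\gamma=O(\log n)$, or $\varepsilon<n^{-2}$ and $D=\Omega(n)$.

In all cases the radii are integers. The chain spans at most $2f(n)$, which is $O(n^4)$ by (3). We have proved the following.

**Theorem 1** *For every $n\ge2$ and $n^{-2}\le\varepsilon\le1$, there are sets $A,B$ of $n$ integers, of magnitude $O(n^4)$, on which every random growth sequence with additive error $\varepsilon$ has expected length $\Omega(L_{\rm add})$. For every $n\ge2$ and $0<\varepsilon\le1$, there are such sets on which relative error $\varepsilon$ forces expected length $\Omega(L_{\rm rel})$.*

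## 4 Penalized Algorithm

We first describe the algorithm of [13] for arbitrary costs. Assume $W>0$. Let $A\times B$ be partitioned into *blocks*, each a product $A'\times B'$ on which $d$ is constant. Single edges are always a valid choice of blocks.

Given a matching $M$, call $(a,b)$ a *clique edge* if $a$ and $b$ are both matched and their matching edges lie in the same block. That block then contains $(a,b)$. Every edge of $M$ is a clique edge. Fix $\theta$ with
$$\varepsilon W/(6n)\le\theta\le\varepsilon W/(3n).$$
Let $\Phi_M(e)=d(e)$ for a clique edge, and $\Phi_M(e)=d(e)+\theta$ for any other edge. The *net cost* of an augmenting path $P$ is $\Phi_M(P\setminus M)-\Phi_M(P\cap M)$.

Among the augmenting paths of minimum net cost, there is one in which at least a quarter of the edges are non-clique edges [13, Lemma 3]. The *penalized algorithm* starts with $M_0=\emptyset$ and sets $M_k=M_{k-1}\oplus P_k$, where $P_k$ is any such path. Let $\phi_k$ be the net cost of $P_k$, and let $t_k$ be its number of non-clique edges. Then

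$$\phi_k=w(M_k)-w(M_{k-1})+\theta t_k,\qquad|P_k|\le4t_k.\tag{4}$$

Our analysis rests on the following property.

**PRICE INVARIANT.** For $1\le k\le n$, for $M\in\{M_{k-1},M_k\}$, and for every matching $N$,
$$w(N)+\theta|N|\ \ge\ w(M)+(|N|-|M|)\,\phi_k.$$

We derive the error and length bounds from the invariant, and prove the invariant afterwards.

**Cost of the matchings.** Taking $M=M_k$ and $N=O_k$ gives

$$w(M_k)\le f(k)+k\theta\le f(k)+\varepsilon W/3.\tag{5}$$

So the sequence has additive error $\varepsilon$.

**Total length.** The next lemma replaces the harmonic-sum estimate of [13, Lemma 5].

**Lemma 4** *If $n^{-2}\le\varepsilon\le1$, then $\sum_k|P_k|\le8n\Lambda+48n\sqrt{\Lambda/\varepsilon}$.*

**Proof:** Put $\tau=n\theta$. By (4) and $w(M_n)\ge W=\sum_k\lambda_k$,
$$\theta\sum_kt_k\le\sum_k(\phi_k-\lambda_k).$$
For $1\le s\le n+1-k$, apply the invariant with $M=M_{k-1}$ and $N=O_{k-1+s}$. This gives
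$$s\phi_k\le f(k-1+s)-f(k-1)+\tau\le s\lambda_{k-1+s}+\tau.$$

Index the steps backwards by $u=n+1-k$, and write $\nu_u=\lambda_k$ and $e_u=\phi_k-\lambda_k$. The sequence $\nu$ is non-increasing, its sum is $W$, and

$$e_u\le\nu_{u-s+1}-\nu_u+\tau/s\qquad(1\le s\le u).\tag{6}$$

Let group $i$ consist of the indices $u\le n$ with $2^i\le u<2^{i+1}$. In the groups with $2^i\le\varepsilon^{-1/2}$, use $s=1$. These groups contribute at most $2\tau/\sqrt\varepsilon$ to $\sum_ue_u$.

At most $\Lambda$ non-empty groups remain, and all have $i\ge1$. Put $W_i=2^i\nu_{2^{i-1}}$. By monotonicity, $W_i\le4\sum_{2^{i-2}<u\le2^{i-1}}\nu_u$, so $\sum_iW_i\le4W$. Throughout group $i$, use
$$s=\min\big\{2^{i-1},\lceil2^i\sqrt{\tau/W_i}\,\rceil\big\},$$
or $s=2^{i-1}$ if $W_i=0$. The differences in (6) telescope, and the group contributes at most
$$(s-1)\nu_{2^{i-1}}+2^i\tau/s\ \le\ 2\sqrt{\tau W_i}+2\tau.$$

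By the Cauchy–Schwarz inequality and $W\le6\tau/\varepsilon$,
$$\sum_ue_u\le2\tau/\sqrt\varepsilon+2\tau\Lambda+4\sqrt{\tau W\Lambda}\le\tau\big(2\Lambda+12\sqrt{\Lambda/\varepsilon}\big).$$
Divide by $\theta$ and use $|P_k|\le4t_k$. □

**Proof of invariant.** We use dual variables only in the analysis. Some care is needed because an augmentation can turn many edges into clique edges at once.

**Lemma 5** *The penalized algorithm satisfies the price invariant.*

**Proof:** We maintain a number $\psi$ and values $y(v)$ with the following properties for the current matching $M$.

(i) $y(a)+y(b)\le\Phi_M(a,b)$ for all edges, with equality on $M$.

(ii) $y(a)\le0$ for $a\in A$ and $y(b)\le\psi$ for $b\in B$, with equality at unmatched vertices.

Initially all values are zero. Given (i) and (ii), put $y'(a)=y(a)$ and $y'(b)=y(b)-\psi$. Then $y'\le0$, and $y'$ vanishes outside $V(M)$. For every matching $N$,
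$$w(N)+\theta|N|\ge\psi|N|+\sum_{v\in V(N)}y'(v)\ge\psi|N|+\sum_{v\in V(M)}y'(v)=w(M)+(|N|-|M|)\psi.$$
It thus suffices to establish (i) and (ii) with $\psi=\phi_k$, first for $M_{k-1}$ and then for $M_k$.

*Before the augmentation.* Let $M=M_{k-1}$. Direct matching edges from $A$ to $B$ and all other edges from $B$ to $A$. Give each edge its slack in (i) as its length. The net cost of an augmenting path equals $\psi$ plus its total slack.

Let $\sigma(v)$ be the distance to $v$ from the unmatched vertices of $B$. Let $\rho=\phi_k-\psi$, which is the least distance to an unmatched vertex of $A$. Add $\max\{0,\rho-\sigma(v)\}$ to $y(v)$ for $v\in B$, subtract it for $v\in A$, and set $\psi=\phi_k$.

The two ends of a matching edge have equal distance, and $\sigma(a)\le\sigma(b)+\mathrm{slack}(a,b)$ for every other edge. So (i) is preserved. Unmatched vertices have $\sigma=0$ in $B$ and $\sigma\ge\rho$ in $A$, so (ii) is preserved. The path $P_k$ now has total slack zero. Hence every edge of $M_k$ is tight with respect to $\Phi_M$.

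*After the augmentation.* Consider a block of cost $c$, and let $(a_1,b_1),\dots,(a_s,b_s)$ be the edges of $M_k$ in it. We claim that $y(a_i)+y(b_j)\ge c$ for all $i,j$. By tightness,
$$y(a_i)+y(b_j)=\Phi_M(a_i,b_i)+\Phi_M(a_j,b_j)-\big(y(a_j)+y(b_i)\big).$$
If $(a_i,b_i)$ or $(a_j,b_j)$ is a non-clique edge for $M$, the right side is at least $(2c+\theta)-(c+\theta)=c$. Otherwise the edges of $M$ at all four endpoints lie in this block. Then $(a_j,b_i)$ is a clique edge for $M$, and the right side is at least $2c-c=c$. This proves the claim.

Let $\alpha=\min_iy(a_i)$. Reset every $y(a_i)$ to $\alpha$ and every $y(b_j)$ to $c-\alpha$, and do the same in every block. By the claim, no value increases. Only matched vertices change, so (ii) holds for $M_k$. All clique edges for $M_k$ are now tight. Every other edge has $\Phi_{M_k}=d+\theta\ge\Phi_M$, so (i) holds as well. □

**Tightness.** Theorem 1 and (5) show that Lemma 4 is tight when $\Lambda\le1/\varepsilon$. The next lemma covers the remaining range. Its proof, given in the appendix, adapts the Cantor-set example of Reingold and Tarjan [10].

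**Lemma 6** *For every $n\ge2$ and $0<\varepsilon\le1$, there are points on a line on which the penalized algorithm, with exact distances and single-edge blocks, has length $\Omega(n\log n)$.*

For points on an integer grid, the algorithm of [13] is the penalized algorithm run on a random quad-tree distance $d_Q$. Its blocks are the classes of pairs with the same representatives. Their Lemma 1 states that $d_Q\ge d$ and $\mathbb E[d_Q(a,b)]\le(1+\varepsilon/2)\,d(a,b)$, where $d$ is the $L_p$-distance. They try several values of $\theta$, and we consider a run in which $\theta$ lies in the stated range for $d_Q$.

Lemma 4 applies for every shift of the quad-tree. Let $f_Q$ be the analogue of $f$ for $d_Q$, so that $\mathbb E[f_Q(k)]\le(1+\varepsilon/2)f(k)$. By (5), the true cost of $M_k$ satisfies
$$\mathbb E[w(M_k)]\le\mathbb E[f_Q(k)]+\tfrac\varepsilon3\,\mathbb E[f_Q(n)]\le f(k)+\varepsilon W.$$
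So Theorem 1 applies to this algorithm too, and we obtain the following.

**Theorem 2** *Let $n^{-2}\le\varepsilon\le1$. The worst-case length of the penalized algorithm, over all costs and blocks, is $\Theta(n\Lambda+n\sqrt{\Lambda/\varepsilon})$. The Sharathkumar–Agarwal algorithm satisfies this upper bound for every shift, and it has additive error $\varepsilon$ in expectation. If $\varepsilon\le1/\log n$, its worst-case expected length is $\Theta(n\sqrt{\Lambda/\varepsilon})=\Theta(L_{\rm add})$.*

## 5 Shortest Growth Sequences

We now match both bounds of Theorem 1 in their full ranges. The case $W=0$ is trivial, so let $W>0$.

**Additive error.** If $\Lambda\le1/\varepsilon$, the penalized algorithm with exact costs has length $O(L_{\rm add})$ by Lemma 4. Otherwise, split $\{1,\dots,n\}$ into $O(1/\varepsilon)$ intervals on each of which $f$ varies by at most $\varepsilon W$. On an interval $[a,b]$, use increasing subsets of $O_b$. The additive error is $\varepsilon$, and each interval costs $O(n)$ changes. The length is $O(n/\varepsilon)=O(L_{\rm add})$.

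**Frozen edges.** We turn to relative error, and assume that $d$ comes from a metric on $A\cup B$.

**Lemma 7** *For $i\le k$, the set $V_k\setminus V_i$ has a perfect matching of cost at most $f(i)+f(k)$.*

**Proof:** The endpoints of the paths in $O_i\oplus O_k$ are exactly the points of $V_k\setminus V_i$. Each path starts and ends with an edge of $O_k$, so it joins $A$ to $B$. Replace each path by one edge and use the triangle inequality. □

Scale the costs so that every positive value of $f$ exceeds 1. For an integer $t$, let $z_t$ be the largest $k$ with $f(k)\le2^t$. Thus $z_t=z_0$ and $f(z_t)=0$ for $t\le0$.

Put $Z_t=O_{z_0}$ for $t\le0$. For $t\ge1$, let $Z_t$ be the union of $Z_{t-1}$ and a cheapest perfect matching of $V_{z_t}\setminus V_{z_{t-1}}$. Then $Z_t$ is a perfect matching of $V_{z_t}$, and $w(Z_t)\le3\cdot2^t$ by Lemma 7.

For $k\le z_0$, we use increasing subsets of $Z_0$. For $t\ge1$, *phase* $t$ consists of the indices $z_{t-1}<k\le z_t$, for which $2^{t-1}<f(k)\le2^t$. Let $g=\lceil\log(16/\varepsilon)\rceil$. All matchings of phase $t$ will contain $Z_{t-g}$, so they have at most $n_t=z_t-z_{t-g}$ other edges.

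**Pieces.** For $a\le b$ in phase $t$, define
$$\kappa(a,b)=(f(b)-f(a))\cdot\min\{1,\ln(\lambda_b/\lambda_a)\}.$$
Split each phase from left to right into *pieces* $[a,b]$. Each time, take $b$ as large as possible within the phase subject to $\kappa(a,b)\le\varepsilon2^{t-2}$. Let $\pi_t$ be the number of pieces in phase $t$.

**Lemma 8** *For each piece $[a,b]$ of phase $t$, there are $k$-matchings $M_k\supseteq Z_{t-g}$, for $a\le k\le b$, with $w(M_k)\le(1+\varepsilon)f(k)$ and at most $2n_t$ changes in total.*

**Proof:** Let $z=z_{t-g}$. Let $R_a$ and $R_b$ be cheapest perfect matchings of $V_a\setminus V_z$ and $V_b\setminus V_z$. The set $R_a\oplus R_b$ consists of cycles and of $b-a$ augmenting paths for $R_a$. No cycle can lower the cost of $R_a$. So the cost changes of the paths sum to at most $w(R_b)-w(R_a)$.

Starting from $Z_{t-g}\cup R_a$, apply the paths in increasing order of cost change. This makes at most $2n_t$ changes. Let $\bar f$ be the linear function that agrees with $f$ at $a$ and $b$. By the order of the paths and Lemma 7,
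$$w(M_k)\le\bar f(k)+f(z)+w(Z_{t-g})\le\bar f(k)+4\cdot2^{t-g}\le\bar f(k)+\varepsilon2^{t-2}.$$

If $a=b$, then $\bar f(k)=f(k)$. Otherwise the slope of $\bar f$ lies in $[\lambda_a,\lambda_b]$, and $f(k)\ge f(a)+(k-a)\lambda_a$. Therefore
$$\bar f(k)-f(k)\le(f(b)-f(a))(1-\lambda_a/\lambda_b)\le\kappa(a,b)\le\varepsilon2^{t-2}.$$
The total excess is at most $\varepsilon2^{t-1}<\varepsilon f(k)$. □

**Lemma 9** *Any $g$ consecutive phases contain at most $g+\min\{2g/\varepsilon,\sqrt{2g\ln(2^gn)/\varepsilon}\}$ pieces.*

**Proof:** At most $g$ pieces are last in their phase. Let $q$ be the number of other pieces. For such a piece $[a,b]$ in phase $t$, put
$$x=(f(b+1)-f(a))/2^t,\qquad y=\ln(\lambda_{b+1}/\lambda_a).$$
The maximality of $b$ gives $x>\varepsilon/4$ and $xy>\varepsilon/4$.

In each phase the values $x$ sum to at most $1/2$, so $q\le2g/\varepsilon$. Over the $g$ phases, $f$ varies by a factor of at most $2^g$. Since $f(k)/n\le\lambda_k\le f(k)$, the values $y$ sum to at most $\ln(2^gn)$. By the Cauchy–Schwarz inequality,
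$$q\sqrt\varepsilon/2\le\sum\sqrt{xy}\le\sqrt{(g/2)\ln(2^gn)}.\qquad\square$$

**Counting changes.** Concatenate the sequences of Lemma 8. Moving between two pieces of phase $t$ takes at most $2n_t$ changes.

When we enter phase $t$, let $t'$ be the previous non-empty phase, or $t'=0$ if there is none. Then $z_{t'}=z_{t-1}$. The old and new matchings both contain $Z_{t'-g}$. They have at most $n_{t'}$ and $n_{t'}+n_t$ other edges, respectively, where $n_0=0$.

The length is therefore at most $n+O(\sum_tn_t\pi_t)$, and
$$\sum_tn_t\pi_t=\sum_{s\ge1}(z_s-z_{s-1})(\pi_s+\dots+\pi_{s+g-1}).$$
The differences $z_s-z_{s-1}$ sum to at most $n$, and Lemma 9 bounds the second factor. We have $g=\Theta(\gamma)$, and $\ln(2^gn)=O(\log n)$ when $\varepsilon\ge n^{-2}$. So the length is $O(L_{\rm rel})$ in that range. For smaller $\varepsilon$, $L_{\rm rel}=n^2$, and $O_0,\dots,O_n$ is short enough.

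Together with Theorem 1, this proves our two characterizations.

**Theorem 3** *For $n^{-2}\le\varepsilon\le1$, every instance with non-negative costs has a growth sequence with additive error $\varepsilon$ and length $O(n\min\{1/\varepsilon,\sqrt{\Lambda/\varepsilon}\})$. The bound is tight for points on a line.*

**Theorem 4** *For $0<\varepsilon\le1$, every instance with metric costs has a growth sequence with relative error $\varepsilon$ and length $O(n\min\{n,\gamma/\varepsilon,\sqrt{\gamma\log n/\varepsilon}\})$. The bound is tight for points on a line.*

The appendix shows that Theorem 4 fails without the triangle inequality.

## A Appendix

**Proof of Lemma 6.** Let $L$ be the largest integer with $3^L+1\le2n$. Take a chain $p_0,\dots,p_{3^L}$ in which $r(p_x)=1+j$, where $j\le L$ is largest such that $3^j$ divides $x$. Add the remaining points as pairs at distance 1, very far from the chain and from each other. The algorithm matches these pairs first and never uses them again. The radii sum to at most $2(3^L+1)$, so $W\le4n$ and $\theta\le4/3$.

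Suppose the current matching jumps over no point. Let $P$ be an augmenting path between $p_x$ and $p_y$, with $x<y$. Let $t$ be its number of non-matching edges, and let $J$ be the set of points it jumps over. Each of $p_x,\dots,p_y$ lies on $P$ or in $J$, so $2t+|J|\ge y-x+1$. By (1), the net cost of $P$ is at least
$$r(p_x)+r(p_y)+2|J|+\theta t\ \ge\ \big[r(p_x)+r(p_y)+\theta(y-x+1)/2\big]+(2-\theta/2)|J|.$$
Only the straight path $p_x,p_{x+1},\dots,p_y$ can have net cost equal to the bracketed value. If no unmatched point lies between $p_x$ and $p_y$, the straight path is augmenting and has exactly this net cost.

We show by induction that the algorithm runs in rounds $j=0,\dots,L-1$ and never creates a jump. During round $j$, the unmatched indices are the multiples of $3^{j+1}$ together with some of the pairs $\{(3i+1)3^j,(3i+2)3^j\}$. All these pairs are unmatched when the round starts.

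Any two unmatched points have radii at least $1+j$ and indices at least $3^j$ apart. The remaining pairs are exactly those that attain all three bounds. So the algorithm joins one of them by a straight path with $3^j$ edges, and this preserves the induction hypothesis. Round $j$ has $3^{L-j-1}$ steps. The total length is thus at least $L\,3^{L-1}=\Omega(n\log n)$. □

**Non-metric costs.** Take a path on $2n$ vertices, alternately in $A$ and $B$. Give cost $5^i$ to each path edge that is $i$ positions from the middle edge, and cost $5^n$ to all other edges.

The only $k$-matching that avoids all edges of cost at least $5^k$ is the perfect matching of the central $2k$ vertices. Its cost is at most $2(5^{k-1}+5^{k-3}+\cdots)<5^k/2$. So it is the only $k$-matching within a factor 2 of optimal. These matchings are disjoint for consecutive values of $k$. Relative error 1 therefore forces length $\sum_{k=1}^n(2k-1)=n^2$.
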